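# LOOM-$n$: Leave-One-Out Momentum and the $(1-\beta_2)^{\Theta(n^2)}$ Error Floor of High-Power Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Under skewed gradient noise, Adam's mean update at a stationary point has order $\delta=1-\beta_2$, and this bias creates an error floor. High-order momentum, proposed with the HOME-3 optimizer, stores moving averages of the first $n$ powers of the gradient. We show that these averages can cancel $\Theta(n^2)$ orders of the bias. An explicit adaptive rule has bias $O(\delta^{\lfloor n^2/8\rfloor+1})$ and reaches the corresponding floor on smooth nonconvex problems. Conversely, every bounded adaptive rule that is linear in short-memory averages of odd powers has bias $\Omega(\delta^{\lfloor (n-1)^2/4\rfloor+1})$. The optimal bias of such third-order rules is therefore $\Theta(\delta^2)$. For geometric or generic long-memory decay rates, every bounded adaptive rule, even a nonlinear and discontinuous one, has bias $\Omega(\delta^{3n^2/2})$. The lower bounds use independent noise whose range does not grow as $\delta\to0$, and they yield error floors on one-dimensional convex problems.

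## 1 Introduction

Adam [14] divides a moving average of the gradient by the square root of a moving average of its square. Each sample thus enters its own normalizer, and the mean update need not vanish where the true gradient does. Decreasing the step size does not remove this bias.

Zhang, Zidan, Jahin, Bao and Liu [20] proposed storing higher powers as well and combining them linearly in the numerator. Their optimizer HOME-3 subtracts an average of cubed gradients, and they close by asking for the best order of momentum. Their stated $O(T^{-5/6})$ rates do not hold, as Section 5.1 shows. Their construction nevertheless raises a precise question: how much of Adam's bias can the first $n$ powers remove?

A Taylor expansion of the normalizer gains one order in $\delta$ for each odd power, which suggests an exponent near $n/2$. We prove that the exponent is quadratic in $n$.

**Contributions**:

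*Order-$n$ Momentum Cancels Quadratically Many Orders* (**Theorem 4.1**): The rule LOOM-$n$ has bias $O(\delta^{\lfloor n^2/8\rfloor+1})$, with a corresponding guarantee for smooth nonconvex objectives.

*Linear Rules Can at Most Double This Exponent* (**Theorem 4.2**): The lower bound allows arbitrary measurable preconditioners built from the even powers. It matches LOOM-$n$ exactly for $n\le4$.

*Nonlinear Rules Also Stop at a Quadratic Exponent* (**Theorem 4.3**): For geometric or generic long-memory decays, no bounded adaptive function of the $n$ averages has an exponent above $3n^2/2$.

*The Bias Forces an Error Floor* (**Theorem 4.4**): Both lower bounds transfer to the iterates, for every nonincreasing step-size schedule.

**Related Work**: Reddi et al. [17] showed that Adam can fail on convex problems; see [9, 13] for recent lower bounds. Zhang et al. [21] proved convergence to a neighborhood that shrinks as $\beta_2\to1$. The closest work is that of Dereich and Jentzen [5], who introduced Adam's stationary mean update, and Dereich et al. [4]. The latter bound Adam's limiting error by $O(1-\beta_2)$ on strongly convex problems with bounded iterates and large batches. They also prove nonconvergence for asymmetric two-point data. These results concern Adam itself, whereas our lower bounds range over the update rule. HAdam [11] uses a higher even power in the denominator.

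AdaShift [22], ADOPT [19] and cross-fitting [15] separate a sample from its normalizer by delaying, normalizing before averaging, or splitting the batch. They lie outside the class studied here, and ADOPT has no such floor. The leave-one-out idea goes back to Quenouille [16], and Hoeffding [10] characterized symmetric unbiased estimators of zero by a leave-one-out form. Our third-order rule is analogous to the skewness corrections of the $t$-statistic in [8, 12]. The truncated polynomial ring in our construction, and the Hilbert series in Lemma A.2, appear in Conca, Krattenthaler and Watanabe [3]. Our Fourier estimates follow the usual pattern for Edgeworth expansions [1].

## 2 Preliminaries: Definitions and Assumptions

### 2.1 Problem Setup

We minimize $f:\mathbb R^D\to\mathbb R$ using stochastic gradients $g_t=G(x_t,\xi_t)$ with i.i.d. $\xi_t$. The order $n\ge2$ is fixed, and
$$\delta=1-\beta_2,\qquad k=\lfloor (n-1)/2\rfloor,\qquad m=\lfloor n/2\rfloor .$$
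Three exponents occur:
$$K_n=\Big\lfloor \frac{n^2}{8}\Big\rfloor+1,\qquad K_n^{\rm lin}=km+1=\Big\lfloor \frac{(n-1)^2}{4}\Big\rfloor+1,\qquad K_n^{\rm all}=\Big\lceil \frac{3n^2-2n}{2}\Big\rceil+1\le\frac{3n^2}2 .$$

### 2.2 Definitions

**Definition 2.1** (Order-$n$ Rule). A rule consists of decays $\beta_1,\dots,\beta_n\in[0,1)$ and a Borel function $\Phi$. Starting from $M_0=0$, it acts on each coordinate by
$$M_{r,t}=\beta_rM_{r,t-1}+(1-\beta_r)g_t^r\quad(1\le r\le n),\qquad x_{t+1}=x_t-\alpha_t\Phi(M_t).$$
We omit the start-up factors $1/(1-\beta_r^t)$. The function $\Phi$ may depend arbitrarily on the decays.

**Definition 2.2** (Linear Rule). A rule is *linear* if, for Borel functions $A_*,A_0,\dots,A_k$ of $U=(M_2,M_4,\dots,M_{2m})$,
$$\Phi(M)=A_*(U)+\sum_{j=0}^kA_j(U)M_{2j+1}.$$
The update directions of Adam, even-order HAdam and HOME-3 have this form.

**Definition 2.3** (Mean Update and Bias). Let $\gamma_0,\gamma_1,\dots$ be i.i.d. with a boundedly supported law $Q$; the index is the age of a sample. Write $\mu(Q)=\mathbb E\gamma_0$, $\sigma(Q)^2=\mathbb E\gamma_0^2$ and $\|Q\|_\infty=\operatorname{ess\,sup}|\gamma_0|$. The *mean update* is
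$$H(Q)=\mathbb E\,\Phi(M),\qquad M_r=(1-\beta_r)\sum_{i\ge0}\beta_r^i\gamma_i^r .$$
Let $\mathcal Q_R$ be the set of laws on $\{1\le|\gamma|\le R\}$. The *bias* is
$$b_R(\Phi)=\sup\{|H(Q)|:\ Q\in\mathcal Q_R,\ \mu(Q)=0\}.$$

### 2.3 Assumptions

**Assumption 2.1** (Smooth Problem). The function $f$ is bounded below, $\mathbb EG(x,\xi)=\nabla f(x)$, $\|G\|_\infty\le R$, and $\mathbb E\|G(x,\xi)-G(y,\xi)\|\le L\|x-y\|$.

**Assumption 2.2** (Bounded Rule). Consider the box where $|M_r|\le R^r$ for all $r$ and $M_r\ge0$ for even $r$. On this box $|\Phi|\le B$. In statements about linear rules, also $|A_*|,|A_j|\le B$.

**Assumption 2.3** (Adaptive Rule). Let $Q\in\mathcal Q_R$ be symmetric about zero. Let $Q'\ne Q$ arise from $Q$ by moving mass from negative values to their absolute values, and put $Q_s=(1-s)Q+sQ'$. For every such pair and all sufficiently small $s>0$,
$$\frac1{\kappa\|Q\|_\infty}\le\frac{H(Q_s)-H(Q)}{\mu(Q_s)}\le\frac{\kappa}{\sigma(Q)} .$$

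Assumption 2.3 says that the rule divides a small signal by the scale of the gradients, up to a factor $\kappa$. The constants $R,B,\kappa$ do not depend on $\delta$.

## 3 Method: Leave-One-Out Momentum (LOOM)

Put $\phi(v)=(v+\epsilon^2)^{-1/2}$, $\omega_i=(1-\beta_1)\beta_1^i$ and $u_i=\delta\beta_2^i\gamma_i^2$. Choose the decays
$$\beta_{2l}=\beta_2^l,\qquad \beta_{2j+1}=\beta_1\beta_2^j. \tag{1}$$
For $1\le l\le m$ and $0\le j\le k$, the stored averages then determine
$$P_l=\sum_iu_i^l=\frac{\delta^l}{1-\beta_2^l}M_{2l},\qquad N_j=\sum_i\omega_i\gamma_iu_i^j=\frac{\delta^j(1-\beta_1)}{1-\beta_1\beta_2^j}M_{2j+1}. \tag{2}$$

Write $P^{[u]}=(P_1-u,\dots,P_m-u^m)$. Since $P^{[u_i]}$ is independent of $\gamma_i$, the update $\sum_i\omega_i\gamma_iF(P^{[u_i]})$ has zero bias for any bounded preconditioner $F$. The averages do not determine this update, but they do determine its Taylor approximation of degree $k$:
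$$\Phi=\sum_{j=0}^kF_j(P)N_j,\qquad F_j(P)=\frac1{j!}\,\partial_u^jF(P^{[u]})\Big|_{u=0}. \tag{3}$$

The choice $F=\phi(P_1)$ leaves an error of order $\delta^{k+1}$. We use the higher even powers to make the omitted Taylor coefficients small. Take formal variables $\zeta_1,\dots,\zeta_k$, let $p_l=\sum_r\zeta_r^l$, and let $[\,\cdot\,]$ extract the coefficient of $(\zeta_1\cdots\zeta_k)^m$. Define
$$\Lambda_w(\pi)=\frac{[p_1^{km-w}\pi]}{[p_1^{km}]},\qquad F(P)=\sum_{w=0}^{km}\phi^{(w)}(P_1)\,\Lambda_w\Big(\exp\sum_{l=2}^m\frac{p_lP_l}{l}\Big). \tag{4}$$
The denominator is $(km)!/(m!)^k>0$. Equations (1)–(4) define **LOOM-$n$**, which for $n=2$ is Adam.

## 4 Theoretical Analyses

All proofs are in Appendix A.

### 4.1 Upper Bound: Smooth Nonconvex Case

**Theorem 4.1.** *Fix $n\ge2$, $R\ge1$ and $\epsilon\in(0,1]$. There are $C=C(n,R)$ and $\delta_0=\delta_0(n,R,\epsilon)>0$ such that the following hold for $\delta\le\delta_0$ and $0\le\beta_1\le\sqrt{\beta_2}$.*

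*(a) LOOM-$n$ is linear and satisfies Assumptions 2.2 and 2.3 with $B=B(n,R,\epsilon)$ and $\kappa=2$. Its bias is at most $C\delta^{K_n}$.*

*(b) Suppose Assumption 2.1 holds, and every coordinate of $G(x,\xi)$ has second moment at least $1-\epsilon^2$ for all $x$. With $\alpha_t=T^{-1/2}$ and $T\ge2$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le CD\,\delta^{2K_n}+\frac{C'\log T}{\delta\sqrt T},$$
*where $C'$ is independent of $\delta$, $\beta_1$ and $T$.*

The second-moment condition only fixes units. Scaling the gradients and $\epsilon$ together leaves the rule unchanged, and the condition is vacuous at $\epsilon=1$.

### 4.2 Lower Bound: Linear Case

We first take the usual regime, in which the numerator has short memory and the preconditioner has long memory.

**Theorem 4.2.** *Fix $n\ge2$, $\kappa$, $B$, $\bar\beta<1$ and $R\ge R_0(n,\kappa)$. Let the odd-power decays be at most $\bar\beta$, and let $\beta_{2l}=\beta_2^{\lambda_{2l}}$ for any fixed positive numbers $\lambda_2=1,\lambda_4,\dots,\lambda_{2m}$. There is $c>0$ such that, for all small $\delta$, every linear rule satisfying Assumptions 2.2 and 2.3 has*
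$$b_R(\Phi)\ge c\,\delta^{K_n^{\rm lin}} .$$

LOOM-$n$ with fixed $\beta_1$ belongs to this class. The exponents compare as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Attained, $K_n$ | 1 | 2 | 3 | 4 | 5 | 7 | 9 |
| Cannot be exceeded, $K_n^{\rm lin}$ | 1 | 2 | 3 | 5 | 7 | 10 | 13 |

### 4.3 Lower Bound: Nonlinear Case

A nonlinear rule can extract moments that it does not store. For example, $\mathbb EM_1^3$ is proportional to $\mathbb E\gamma_0^3$ under centered noise. The exponent is nevertheless at most quadratic.

**Theorem 4.3.** *Fix $n\ge2$, $\kappa$, $B$ and $R\ge R_0(n,\kappa)$. Let $\beta_r=\beta_2^{\lambda_r}$ with $\lambda_r=r/2$. There is $c>0$ such that, for all small $\delta$, every rule satisfying Assumptions 2.2 and 2.3 has*
$$b_R(\Phi)\ge c\,\delta^{K_n^{\rm all}} .$$
*The same holds for every fixed positive vector $\lambda$ outside a proper algebraic subset of $\{\lambda_2=1\}$.*

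LOOM-$n$ with $\beta_1=\sqrt{\beta_2}$ has $\lambda_r=r/2$. For these geometric decays, the best exponent over all bounded adaptive rules therefore lies between $n^2/8$ and $3n^2/2$.

The two lower bounds share one argument. Derivatives of $H$ with respect to the noise law obey approximate algebraic relations, because the rule sees only $n$ powers. If the bias is too small, these relations force the response in Assumption 2.3 to be nearly a low-degree polynomial in the noise variance. Such a polynomial cannot decay as that assumption requires.

### 4.4 Error Floor: Convex Case

**Theorem 4.4.** *Let $K'=K_n^{\rm lin}$ in the setting of Theorem 4.2, and $K'=K_n^{\rm all}+2$ in that of Theorem 4.3. For each rule covered there, some convex problem with $D=1$ and $|G|\ge1$ satisfies Assumption 2.1 with $L=2R$ and has the following property. For every $x_1$ and all deterministic steps $\alpha_1\ge\dots\ge\alpha_T\ge0$ with $\alpha_1>0$,*
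$$\frac{\sum_t\alpha_t\,\mathbb E|f'(x_t)|}{\sum_t\alpha_t}\ge c\,\delta^{K'}-\frac{C_\delta(1+\alpha_1)}{\sum_t\alpha_t}.$$
*Here $c>0$ is independent of $\delta$, and neither constant depends on $T$ or the steps.*

By Jensen's inequality, the floor $\delta^{2K_n}$ in Theorem 4.1(b) is optimal in the class of Theorem 4.2 for $n\le4$.

## 5 Examples

### 5.1 The Published HOME-3 Update

Let $f(x)=x^2/2$ for $|x|\le2$ and $f(x)=2|x|-2$ otherwise. Run HOME-3 from $x_1=2$ with exact gradients. Its three corrected averages remain $2$, $4$ and $8$, so $x_{t+1}=x_t+6\alpha_t/(2+\epsilon_1)$ and every step goes uphill.

With the schedule $\alpha_t=0.001(1-t/T)$ of [20], we get $T^{-1}|\sum_t(f(x_t)-f(x_T))|=\Theta(T)$ and $T^{-1}|f(x_1)-f(x_T)|=\Theta(1)$. Theorems 4.1 and 4.2 of [20] therefore fail as stated.

### 5.2 Orders Three and Five

With $\beta_3=\beta_1\beta_2$, LOOM-3 is
$$\Phi=\frac{M_1}{(M_2+\epsilon^2)^{1/2}}+\frac{(1-\beta_1)(1-\beta_2)}{2(1-\beta_1\beta_2)}\cdot\frac{M_3}{(M_2+\epsilon^2)^{3/2}} .$$
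It stores the same three powers as HOME-3. The cubic term has the opposite sign, a coefficient of order $\delta$, and its own normalizer.

For $n=5$, equation (4) gives $F=\phi+\frac16P_2\phi''+\frac1{24}P_2^2\phi^{(4)}$. The two multiples of $u^3\phi'''$ in $F(P^{[u]})$ cancel, which improves the bias from $\delta^3$ to $\delta^4$.

### 5.3 The Role of the Hypotheses

The rule $\Phi=M_1$ has zero bias, so adaptivity is needed. With $\beta_1=0$, the adaptive nonlinear rule $M_1\phi((M_2-\delta M_1^2)_+)$ also has zero bias, since it implements a delay as in [22]. Hence a lower bound for arbitrary rules must restrict the decays.

## 6 Conclusion

In both regimes studied, moving averages of $n$ gradient powers reduce the error floor of an adaptive optimizer to $(1-\beta_2)^{\Theta(n^2)}$ and no further. For linear rules with short numerator memory, the exponents at orders two, three and four are exactly one, two and three. The constant in front of $n^2$ remains open, as do the decay patterns outside Theorems 4.2 and 4.3. Our results are asymptotic in $\beta_2$ for fixed $n$, and we have run no experiments.

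## A Appendix

| **Algorithm 1:** LOOM-$n$ (coordinatewise) |
|---|
| 1: Set the decays by (1), and set $M\leftarrow0$. |
| 2: **for** $t=1,\dots,T$ **do** |
| 3: $\quad g\leftarrow G(x_t,\xi_t)$ |
| 4: $\quad M_r\leftarrow\beta_rM_r+(1-\beta_r)g^r$ for $1\le r\le n$ |
| 5: $\quad$ Compute $P$ and $N$ from (2). |
| 6: $\quad x_{t+1}\leftarrow x_t-\alpha_t\sum_{j=0}^kF_j(P)N_j$ |

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Suppose $0\le P_l\le\delta^{l-1}R^{2l}$, $0\le u\le\delta R^2$ and $P_1-u+\epsilon^2\ge1/2$. With constants depending only on $n$ and $R$,*
$$F(P^{[u]})=\phi(P_1-u)+O(\delta),\qquad F(P^{[u]})=\sum_{j=0}^kF_j(P)u^j+O(\delta^{K_n}).$$

*Proof.* The term $w=0$ of (4) is $\phi(P_1)$, and every other term contains some $P_l$ with $l\ge2$. This gives the first estimate.

For $a=(a_2,\dots,a_m)$, write $P^a=\prod_lP_l^{a_l}$ and $\|a\|=\sum_l la_l$. The function $F$ is a linear combination of the terms $\phi^{(\|a\|)}(P_1)P^a$. Hence $F_J$ is a linear combination of the terms $\phi^{(J+\|a\|)}(P_1)P^a$, with coefficients depending only on $n,J,a$.

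Expand $F(P^{[u]})$ formally in $u$. We have $\Lambda_w(\pi)=\Lambda_{w+r}(p_1^r\pi)$ whenever $w+r\le km$. So for $w\le km$, the total coefficient of $\phi^{(w)}(P_1)$ is
$$\Lambda_w\Big(\exp\Big(\sum_{l=2}^m\frac{p_lP_l}l\Big)\exp\Big(-\sum_{l=1}^m\frac{p_lu^l}l\Big)\Big).$$
The functional $\Lambda_w$ annihilates multiples of each $\zeta_r^{m+1}$, so the second sum may be extended over all $l\ge1$. The second exponential then equals $\prod_{r=1}^k(1-\zeta_ru)$, which has degree $k$ in $u$.

Consequently every term of $F_J(P)u^J$ with $J>k$ has $J+\|a\|\ge km+1$. Such a term is $O(\delta^e)$ for the integer
$$e=J+\sum_{l\ge2}(l-1)a_l\ \ge\ \frac{J+(J+\|a\|)}2\ \ge\ \frac{k(m+1)}2+1 .$$
The number $k(m+1)/2$ equals $(n^2-1)/8$ for odd $n$ and $(n^2-4)/8$ for even $n$. In both cases its ceiling is $\lfloor n^2/8\rfloor$, so $e\ge K_n$. Taylor's theorem with remainder $O(u^{K_n})$ finishes the proof. ∎

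*Proof of Theorem 4.1(a).* The multipliers of the averages in (2) are at most one. The rule is therefore linear, and its coefficients are bounded and Lipschitz on the box, with constants depending only on $n,R,\epsilon$.

Let $Q$ be any law on $[-R,R]$ with $\sigma^2+\epsilon^2\ge1$. Write
$$\Phi=\sum_i\omega_i\gamma_iZ_i,\qquad Z_i=\sum_{j\le k}F_j(P)u_i^j .$$
The variable $P_1-u_i$ is independent of $\gamma_i$ and has mean $\sigma^2+O(\delta)$. By Hoeffding's inequality, it lies within $\delta^{1/3}$ of $\sigma^2$ except with probability $2e^{-c\delta^{-1/3}}$. Lemma A.1 applies on this event. Off the event, $Z_i$ and $F(P^{[u_i]})$ are bounded in terms of $n,R,\epsilon$. For $\delta\le\delta_0$ we obtain, uniformly in $i$ and $\gamma_i$,
$$\mathbb E[Z_i\mid\gamma_i]=\theta_i+O(\delta^{K_n}),\qquad \theta_i:=\mathbb EF(P^{[u_i]})=(1+O(\delta^{1/3}))\phi(\sigma^2).$$
It follows that
$$H(Q)=\theta\mu(Q)+O(\delta^{K_n}),\qquad \theta=\sum_i\omega_i\theta_i\ge\frac1{2R}. \tag{A1}$$
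This bounds the bias.

For adaptivity, note that $Z_i$ depends only on the magnitudes of the samples. In Assumption 2.3, the conditional mean of $\gamma_i$ given $|\gamma_i|$ is zero under $Q$ and nonnegative under $Q_s$. The ratio in that assumption is therefore $(1+O(\delta^{1/3}))\phi(\sigma^2)$. This lies in $[1/(2\sigma),2/\sigma]$ because $\sigma\ge1\ge\epsilon$. ∎

*Proof of Theorem 4.1(b).* Put $\alpha=T^{-1/2}$ and $\ell=\lceil2\delta^{-1}\log T\rceil$, so that $\beta_r^\ell\le1/T$ for all $r$. For $t>\ell$, let $y=x_{t-\ell}$. Replace $g_s$ by $G(y,\xi_s)$ for $t-\ell\le s\le t$, and replace the older history by infinitely many fresh samples at $y$.

Since $\|x_s-y\|\le C'\alpha\ell$, Assumption 2.1 shows that $M_t$ changes by at most $C'(\alpha\ell+1/T)$ in $L^1$. Conditionally on $y$, each coordinate of the new history is i.i.d. Moreover, (A1) gives $\mu H(Q)\ge\mu^2/(4R)-C\delta^{2K_n}$. As $\Phi$ and $\nabla f$ are bounded and Lipschitz,
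$$\mathbb E\langle\nabla f(x_t),\Phi(M_t)\rangle\ge\frac1{4R}\mathbb E\|\nabla f(x_t)\|^2-CD\delta^{2K_n}-C'(\alpha\ell+1/T).$$
By $L$-smoothness, the left sides sum over $t\le T$ to at most $(f(x_1)-\inf f)/\alpha+C'\alpha T$. The first $\ell$ steps contribute at most $C'\ell$ to either sum. Dividing by $T$ proves the claim. ∎

### A.2 Two Algebraic Lemmas

In $\mathbb C[z]=\mathbb C[z_1,\dots,z_d]$, give $z_l$ *weight* $l$. Define polynomials $h_J$ of weight $J$ by
$$\exp\sum_{l=1}^dz_ly^l=\sum_{J\ge0}h_J(z)y^J,$$
with $h_J=0$ for $J<0$. Differentiating in $y$ gives
$$Jh_J=\sum_{l=1}^dlz_l\,h_{J-l}. \tag{A2}$$

**Lemma A.2.** *Let $d=m$. Consider the free $\mathbb C[z]$-module with basis $e_0,\dots,e_k$, where $e_j$ has weight $j$. The submodule generated by $\rho_J=\sum_{j=0}^kh_{J-j}e_j$, $J\ge1$, contains every homogeneous element of weight greater than $km$.*

*Proof.* In the quotient, $\exp(\sum_lz_ly^l)\sum_je_jy^j=e_0$. Thus $e_j=h_j(-z)e_0$ for $j\le k$, and $h_J(-z)e_0=0$ for $J>k$.

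If $h_{k+1},\dots,h_{k+m}$ vanish at a point $z$, then by (A2) so do all later $h_J$. The exponential is then a polynomial in $y$, which forces $z=0$. These $m$ homogeneous polynomials in $m$ variables therefore form a regular sequence [2]. The quotient by them has Hilbert series $\prod_{l=1}^m(1-t^{k+l})/(1-t^l)$, a polynomial of degree $km$. The same is true after replacing $z$ by $-z$. ∎

**Lemma A.3.** *Let $d=n$. The subalgebra $\mathcal B$ generated by $h_2,h_3,\dots$ contains every homogeneous polynomial of weight greater than $3n^2-2n$.*

*Proof.* By (A2) and induction, $lz_l$ is a polynomial of degree $l$ in $h_1$ over $\mathcal B$, with leading coefficient $(-1)^{l-1}$. The case $J=n+1$ of (A2) then gives a monic equation of degree $n+1$ for $h_1$ over $\mathcal B$. Hence
$$\mathbb C[z]=\mathcal B+\mathcal Bz_1+\dots+\mathcal Bz_n .$$

Consider the $n\times(2n-1)$ matrix $(h_{J-l})$ with $1\le l\le n$ and $n+2\le J\le3n$. Its entries lie in $\mathcal B$. For any maximal minor $\Delta$, Cramer's rule applied to (A2) gives $\Delta z_l\in\mathcal B$ for all $l$. So $\mathcal B$ contains the ideal $I\subset\mathbb C[z]$ generated by these minors.

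We claim that $I$ vanishes only at the origin. Suppose the matrix has rank less than $n$ at $z$, and put $p(y)=\sum_lz_ly^l$. Then some nonzero polynomial $a(y)=\sum_{l=1}^na_ly^l$ satisfies
$$ae^p=r+O(y^{3n+1}),\qquad \deg r\le n+1.$$
Here $r\ne0$, since it has the same lowest term as $a$. From $a(ae^p)'=(a'+ap')ae^p$ and $a(0)=0$ we get
$$ar'-(a'+ap')r=O(y^{3n+1}).$$
The left side has degree at most $3n$, so it vanishes. Thus $p'=r'/r-a'/a$ tends to zero at infinity, and $z=0$.

The ideal $I$ therefore has codimension $n$, the generic value for a matrix of this size. In that case the Eagon–Northcott complex is a graded free resolution of $\mathbb C[z]/I$ ([6]; [7, Theorem A2.10]). For $0\le i\le n-1$, the generators of its $(i+1)$-st module have weights
$$\sum_{J\in E}J-\frac{n(n+1)}2-(l_1+\dots+l_i),$$
where $E$ is a set of $n+i$ column indices and $1\le l_1\le\dots\le l_i\le n$. The largest of these is $(4n^2-1)-n(n+1)/2-(n-1)$.

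The Hilbert series of $\mathbb C[z]/I$ is a polynomial. It equals a numerator of at most that degree divided by $\prod_{l=1}^n(1-t^l)$. Its degree is thus at most $4n^2-1-n(n+1)-(n-1)=3n^2-2n$. ∎

### A.3 Proofs of Theorems 4.2 and 4.3

Take $R\ge4$. We treat the two theorems together, using the following notation.

| | Case I (Theorem 4.2) | Case II (Theorem 4.3) |
|---|---|---|
| $Y_i,\ d,\ \nu_l$ | $\gamma_i^2,\ m,\ \lambda_{2l}$ | $\gamma_i,\ n,\ \lambda_l$ |
| Functions $A_j$ | $A_0,\dots,A_k$ | only $A_0=\Phi$ |
| $q_0$ is uniform on | $[1,4]$ | $[-2,-1]\cup[1,2]$ |
| $q_1$ is uniform on | $[R^2/4,R^2]$ | $[-R,-R/2]\cup[R/2,R]$ |
| $\chi_*$ | $\mathbf 1_{[1,2]}$ | $(\mathbf 1_{[1,2]}-\mathbf 1_{[-2,-1]})/3$ |
| $K,\ r_*$ | $K_n^{\rm lin},\ K$ | $K_n^{\rm all},\ K-1$ |
| $W_0,\ J_0$ | $km+1,\ 1$ | $3n^2-2n+1,\ 2$ |

Set $\bar r=3(K+1+d)$ and $W=n(\bar r+1)$. For $0\le\tau\le1/2$, let $q_\tau=(1-\tau)q_0+\tau q_1$. Choose functions $\chi_1,\dots,\chi_W$, polynomial on $[1,2]$ and zero elsewhere, such that
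$$\int y^i\chi_J(y)\,dy=\mathbf 1_{\{i=J\}}\qquad(0\le i\le W). \tag{A3}$$
Let $\mathcal D$ be the compact set of probability densities in the span of $q_0,q_1,\chi_*,\chi_1,\dots,\chi_W$.

Put $X_l=\sum_i\beta_2^{\nu_li}Y_i^l$ for $1\le l\le d$. These are rescalings of the long-memory averages, so we regard each $A_j$ as a function of $X$. Constants below are independent of $\delta$, $\tau$ and the rule.

**Step 1: Quantities controlled by the bias.** Call $q$ *admissible* if $q=q_\tau+\sum_{J\ge J_0}t_J\chi_J$ with $|t_J|\le t_0$. The constant $t_0>0$ is small enough that such a $q$ is bounded away from zero on $[1,2]$.

In Case II, admissible densities have mean zero, so $|H(q)|\le b$ with $b=b_R(\Phi)$.

In Case I, put $\omega_{j,i}=(1-\beta_{2j+1})\beta_{2j+1}^i$ and
$$\Psi^\chi(q)=\sum_{j,i}\omega_{j,i}\int y^j\chi(y)\,\mathbb E_q[A_j(X)\mid Y_i=y]\,dy .$$
For admissible $q$ and $\chi\in\{\chi_*,\chi_1,\dots,\chi_W\}$, let $\gamma^2$ have density $q$. Choose the sign of $\gamma$ so that $\mathbb E[\gamma\mid\gamma^2=y]=s\chi(y)/q(y)$, which is possible for $|s|$ up to a fixed $s_0>0$. This law has mean $s\int\chi$ and mean update $\mathbb E_qA_*+s\Psi^\chi(q)$. Comparing $s=\pm s_0$ gives $|\Psi^{\chi_J}(q)|\le Cb$ for $1\le J\le W$.

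These are our only uses of $b$, so we may restrict its supremum to the centered laws just described.

**Step 2: The response is far from a polynomial.** Define $\Gamma(\tau)=\Psi^{\chi_*}(q_\tau)$ in Case I. In Case II, define it as the directional derivative $\partial_{\chi_*}H(q_\tau)$. Step 3 shows that $\Gamma$ is smooth.

For $\tau\ge1/4$ we have $\sigma\ge R/4$. Assumption 2.3 therefore gives
$$\Gamma(0)\ge\frac1{2\kappa},\qquad 0\le\Gamma(\tau)\le\frac{4\kappa}R\quad(1/4\le\tau\le1/2).$$
Lagrange interpolation at $r_*$ fixed nodes in $[1/4,1/2]$ yields $\Gamma(0)\le C(n)\kappa/R+\max|\Gamma^{(r_*)}|$. Hence, for $R\ge R_0(n,\kappa)$,
$$\max_{0\le\tau\le1/2}|\Gamma^{(r_*)}(\tau)|\ge\frac1{4\kappa}. \tag{A4}$$

**Step 3: Fourier representation.** Set each $A_j$ to zero outside the box of Assumption 2.2, whose sides have length $O(1/\delta)$ in the variable $X$. For purely imaginary $z\in\mathbb C^d$, the transform $\hat A_j(z)=(2\pi)^{-d}\int A_j(x)e^{-z\cdot x}dx$ is then $O(\delta^{-d})$. Write
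$$\langle v\rangle_i=\int v(y)\exp\Big(\sum_lz_l\beta_2^{\nu_li}y^l\Big)dy .$$

For imaginary $z$ and $q\in\mathcal D$, we have $|\langle q\rangle_0|\le(1+|z|^2)^{-c}$. There are three ranges to check, and compactness of $\mathcal D$ makes each bound uniform.

- Near zero, the covariance of $(Y,\dots,Y^d)$ is positive definite.
- For large $|z|$, van der Corput's estimate applies on each polynomial piece of $q$. It bounds the integral over a fixed interval, with a $C^1$ amplitude and this phase, by $C|z|^{-1/d}$ [18, Proposition 2.1].
- In between, the modulus is less than one, because a nonconstant polynomial of $Y$ has no atoms.

The factors $\beta_2^{\nu_li}$ are bounded below for $i<1/\delta$. So for any index set $E$ containing all but $O(1)$ of these $i$,
$$\prod_{i\in E}|\langle q\rangle_i|\le(1+|z|^2)^{-c/\delta}. \tag{A5}$$
For small $\delta$, Fourier inversion over imaginary $z$ gives, in Cases I and II respectively,
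$$\Psi^\chi(q)=\int\sum_{j,i}\hat A_j\,\omega_{j,i}\langle y^j\chi\rangle_i\prod_{i'\ne i}\langle q\rangle_{i'}\,dz,\qquad H(q)=\int\hat A_0\prod_i\langle q\rangle_i\,dz .$$

Let $\Psi$ denote either functional. Take directions $v_1,\dots,v_r$ of integral zero among $q_1-q_0$, the $\chi_J$ and, in Case II, $\chi_*$. Then $|\langle v_s\rangle_i|\le C|z|e^{-c\delta i}$, both for imaginary $z$ and on a fixed small complex ball. By (A5) we may differentiate under the integral. The product rule replaces $r$ distinct factors $\langle q\rangle_i$ by factors $\langle v_s\rangle_i$.

On the small ball, $|\langle q\rangle_i-1|\le1/2$. There we define the *symbol* of $\delta^r\partial_{v_1}\cdots\partial_{v_r}\Psi(q)$ by
$$S(z)=\delta^r\sum_je_j\sum_{i_0,\dots,i_r\text{ distinct}}\omega_{j,i_0}\frac{\langle y^j\chi\rangle_{i_0}}{\langle q\rangle_{i_0}}\prod_{s=1}^r\frac{\langle v_s\rangle_{i_s}}{\langle q\rangle_{i_s}}. \tag{A6}$$
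In Case II only $e_0$ occurs, and the index $i_0$ and its factors are omitted. The symbol is holomorphic on the ball and satisfies $|S(z)|\le C|z|^r$. By Cauchy's estimates, each of its Taylor coefficients is $O(1)$.

By (A5), the region $|z|>\delta^{1/3}$ contributes less than any power of $\delta$. Thus
$$\delta^r\partial_{v_1}\cdots\partial_{v_r}\Psi(q)=\mathcal I_q(S)+O(\delta^{K+1}),\qquad \mathcal I_q(S):=\int_{|z|\le\delta^{1/3}}\prod_i\langle q\rangle_i\sum_j\hat A_jS_j\,dz. \tag{A7}$$
The map $\mathcal I_q$ is linear. Our choice of $\bar r$ gives
$$|S(z)|\le C|z|^{\bar r}\quad\Longrightarrow\quad\mathcal I_q(S)=O(\delta^{\bar r/3-d})=O(\delta^{K+1}). \tag{A8}$$

**Step 4: Many derivatives are small.** Let $\Psi=\Psi^{\chi_J}$ in Case I and $\Psi=H$ in Case II. Consider the function
$$t\mapsto\Psi\Big(q_\tau+\delta\sum_{J'\ge J_0}t_{J'}\chi_{J'}\Big)$$
on the unit cube. It is $O(b)$ by Step 1, and its derivatives of any fixed order at least $\bar r$ are $O(\delta^{K+1})$ by (A7) and (A8).

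Its Taylor polynomial of degree $\bar r-1$ is therefore $O(b+\delta^{K+1})$ on the cube. By equivalence of norms, so are the coefficients of that polynomial. For every fixed $r\ge0$ and all $J_1,\dots,J_r\ge J_0$, we conclude that
$$\delta^r\partial_{\chi_{J_1}}\cdots\partial_{\chi_{J_r}}\Psi(q_\tau)=O(b+\delta^{K+1}). \tag{A9}$$

**Step 5: Their symbols span all high weights.** By (A3), $\langle y^j\chi_J\rangle_i\,e_j$ equals $h_{J-j}\big((z_l\beta_2^{\nu_li})_l\big)e_j$ plus terms of weight greater than $W$. Also, $1/\langle q\rangle_i$ equals one plus terms of positive weight.

For a fixed monomial $z^a$, as $\delta\to0$,
$$\sum_i\omega_{j,i}\beta_2^{(\nu\cdot a)i}\to1,\qquad \delta\sum_i\beta_2^{(\nu\cdot a)i}\to\frac1{\nu\cdot a}\quad(a\ne0).$$
The first limit uses $\beta_{2j+1}\le\bar\beta$. Allowing repeated indices in (A6) changes each Taylor coefficient by $O(\delta)$.

Let $\tilde h_J$ be $h_J$ with each monomial $z^a$ divided by $\nu\cdot a$. Put $w=J+\sum_sJ_s$ in Case I and $w=\sum_sJ_s$ in Case II. For $w\le W$, the symbol of (A9) has no terms of weight below $w$. Its part of weight $w$ does not depend on $\tau$, and it converges to
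$$\rho_J\prod_s\tilde h_{J_s}\quad\text{(Case I)},\qquad e_0\prod_s\tilde h_{J_s}\quad\text{(Case II)}. \tag{A10}$$

For each $w\in[W_0,W]$, these limits span all elements of weight $w$:

- In Case I, for $l\le d$, the polynomial $\tilde h_l$ is $z_l/\nu_l$ plus a polynomial in $z_1,\dots,z_{l-1}$. So the $\tilde h_l$ generate $\mathbb C[z]$, and Lemma A.2 applies.
- In Case II with $\lambda_l=l/2$, we have $\tilde h_J=2h_J/J$, and Lemma A.3 applies.
- In Case II with general $\lambda$, spanning means that finitely many matrices have full rank. Their entries are rational in $\lambda$, and they have full rank at $\lambda_l=l/2$. They therefore have full rank outside a proper algebraic subset.

Full rank is stable under perturbation. For small $\delta$, the actual parts of weight $w$ therefore also span, with uniformly bounded coefficients.

**Step 6: Conclusion.** Let $S_*$ be the symbol of $\delta^K\Gamma^{(r_*)}(\tau)$, a derivative taken $r_*$ times in the direction $v=q_1-q_0$.

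In Case I, $\int v=0$, so all terms of $S_*$ have weight at least $r_*=W_0$. In Case II also $\int yv=0$, and there is one more derivative in the direction $\chi_*$. All terms then have weight at least $2r_*+1\ge W_0$.

By Step 5, we can subtract bounded multiples of symbols from (A9) to remove the terms of weight $W_0$ from $S_*$. Repeat this for the weights $W_0+1,\dots,W$. The remainder is bounded and holomorphic, and all its monomials have weight greater than $W$, hence degree at least $\bar r$. So (A8) applies to it. Together with (A7) and (A9), this gives
$$\delta^K|\Gamma^{(r_*)}(\tau)|\le C(b+\delta^{K+1})\qquad(0\le\tau\le1/2).$$
By (A4), $b\ge c\delta^K$ for small $\delta$. ∎

### A.4 Proof of Theorem 4.4

Section A.3 provides a centered law $Q\in\mathcal Q_R$ with $|H(Q)|\ge c\delta^K$, under which $Y$ has a density in $\mathcal D$. Draw $\eta\sim Q$ and an independent uniform $V\in[0,1]$, and set
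$$G(x,(\eta,V))=\begin{cases}\operatorname{sign}(x)|\eta|,&V<|x|,\\ \eta,&\text{otherwise.}\end{cases}$$
Its mean is $f'(x)=\mathbb E|\eta|\operatorname{sign}(x)\min(|x|,1)$, the derivative of a convex Huber function. The outputs at $x$ and $y$ differ with probability at most $|x-y|$, so Assumption 2.1 holds with $L=2R$.

Put $\pi_t=\mathbb E\min(|x_t|,1)$, with $\pi_t=0$ for $t\le0$. Then $\mathbb P(g_t\ne\eta_t)\le\pi_t\le\mathbb E|f'(x_t)|$.

We first bound the influence of old samples. Suppose the latest $\ell\ge1/\delta$ samples are i.i.d. with law $Q$, and fix the older ones arbitrarily in $[-R,R]$. Changing the older samples shifts $X$ by a vector $a$ with $|a|\le Ce^{-c\delta\ell}/\delta$. This multiplies the Fourier integrands of Step 3 by $e^{z\cdot a}$. Using (A5) and $|e^{z\cdot a}-1|\le|z||a|$, and comparing with an i.i.d. older history, we get
$$|\mathbb E\Phi-H(Q)|\le C\delta^{-d-1}e^{-c\delta\ell}. \tag{A11}$$
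In Case I, the term $A_*$ is treated in the same way. The old terms of the odd averages add only $O(\bar\beta^\ell)$, which the right side absorbs.

In Case I, replace every $g_s$ by $\eta_s$. The even averages are unchanged, so $\mathbb E\Phi(M_t)$ changes by at most $C\sum_i\bar\beta^i\pi_{t-i}$. Then apply (A11) with $\ell=t$.

In Case II, replace only the latest $\ell=\lceil\delta^{-2}\rceil$ gradients. This changes $\mathbb E\Phi(M_t)$ by at most $2B\sum_{i<\ell}\pi_{t-i}$. For small $\delta$, the right side of (A11) is at most $|H(Q)|/2$.

The steps are nonincreasing, so $\sum_t\alpha_t\pi_{t-i}\le\sum_t\alpha_t\pi_t$. Summing over $t$, and absorbing the initial steps into $C_\delta$, gives in both cases
$$\tfrac12|H(Q)|\sum_t\alpha_t\le\Big|\sum_t\alpha_t\mathbb E\Phi(M_t)\Big|+C\delta^{K-K'}\sum_t\alpha_t\pi_t+C_\delta\alpha_1. \tag{A12}$$

Finally, let $\psi$ be the projection onto $[-1-\alpha_1B,\,1+\alpha_1B]$. The quantity $\psi(x_{t+1})-\psi(x_t)+\alpha_t\Phi(M_t)$ vanishes when $|x_t|\le1$ and is always at most $2\alpha_tB$ in absolute value. Telescoping gives
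$$\Big|\sum_t\alpha_t\mathbb E\Phi(M_t)\Big|\le2+2\alpha_1B+2B\sum_t\alpha_t\pi_t .$$
Substituting this into (A12), and using $|H(Q)|\ge c\delta^K$ and $\pi_t\le\mathbb E|f'(x_t)|$, proves the theorem. ∎
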